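# The maximal number of clients for efficient inference in decentralized federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the number $K$ of heterogeneous clients may grow with the local sample size $T$ if gossip and one final synchronization are to reproduce the efficiency of the full-sample M-estimator. The one-step estimator of Gu and Chen (2024) is efficient for $K=o(T)$. Under their smoothness conditions and a fixed spectral gap, we construct efficient one-pass estimators and confidence regions for every $K$ in dimension $d\le3$, for $K\le\exp(e^{cT})$ when $d=4$, and for $K\le e^{cT}$ when $d\ge5$. The last two ranges are optimal, up to the value of $c$, among procedures that evaluate each client's losses and their derivatives polynomially many times in $T$. For gradients of smoothness $s\ge2$ the critical dimension is $2s$. In particular, logistic regression needs no restriction on $K$ in any fixed dimension.

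*Key words and phrases.* Asymptotic efficiency, decentralized estimation, federated learning, lower bound, multilevel sampling, one-step estimation.

## 1. Introduction

Averaging the iterates of stochastic gradient descent (SGD) gives a one-pass estimator with the same limit law as the M-estimator (Polyak and Juditsky (1992)). In decentralized federated learning (DFL), the data are held by $K$ clients with different distributions, and each client exchanges messages only with its neighbors. Additional clients reduce the sampling error to the order $(KT)^{-1/2}$, but they do not reduce the bias caused by disagreement among the local iterates. Valid inference has therefore required an upper limit on $K$.

Gu and Chen (2024), hereafter GC, showed that the Polyak–Ruppert average of the DFL algorithm with step size $\eta_t\asymp t^{-\alpha}$ is efficient if $K=o(T^{2\alpha-1})$. Their Theorem 6 extends the range to diverging $K=o(T)$ by a one-step correction, computed in a single final synchronization. For a spectral gap of order $K^{-q}$, their condition becomes $K=o(T^{1/(6q+1)})$. Bonnerjee, Karmakar and Wu (2025) obtained Berry–Esseen bounds for the average within the range $K=o(T^{2\alpha-1})$.

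Larger networks have been treated at the level of convergence rates. For strongly convex problems, Sun and Yuan (2026) and Kluger, Attia and Koren (2026) attain the centralized rate up to logarithmic factors. They need a polylogarithmic number of rounds divided by the square root of the spectral gap. These results give neither the efficient variance nor a limit law.

Without gossip, averaging local M-estimators is rate optimal for $K\lesssim T$ (Zhang, Duchi and Wainwright (2013)). The closest work for larger $K$ is Salehkaleybar, Sharifnassab and Golestani (2021). For identically distributed clients, Lipschitz gradients and short messages, they found the one-shot minimax rate $T^{-1/2}K^{-1/\max(d,2)}$, again up to logarithmic factors.

This paper finds the range of $K$ in which exact efficiency is possible under the communication schedule of GC. Let $1-\rho$ be the spectral gap, $\tau$ the number of steps between gossip rounds, and $s$ the smoothness of the gradients. Put

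$$
N=KT,\qquad R=\frac{T\sqrt{1-\rho}}{\tau},\qquad
\Lambda=\begin{cases}1,& d<2s,\\ \log N,& d=2s,\\ N,& d>2s.\end{cases}\tag{1}
$$

Our main result, Theorem 4, gives efficient inference when $\log(T\Lambda)\le c_1R$. If $d\ge2s$, $R\ge\log T$ and $\log(T\Lambda)\ge c_2R$, even $\sqrt N$-consistency fails in the worst case. The conditions of GC correspond to $s=2$, where the comparison for fixed $\tau$ is as follows.

| Setting | GC | This paper |
|---|---|---|
| Fixed gap, $d\le3$ | $K=o(T)$ | every $K$ |
| Fixed gap, $d=4$ | $K=o(T)$ | $K\le\exp(e^{cT})$, optimal up to $c$ |
| Fixed gap, $d\ge5$ | $K=o(T)$ | $K\le e^{cT}$, optimal up to $c$ |
| Gap of order $K^{-q}$, $q>0$ | $K=o(T^{1/(6q+1)})$ | $K\le c(T/\log T)^{2/q}$ |

The exponential range is obtained by combining known optimization devices, which are credited where they are used. The main contributions are the lower bound and the two larger ranges. In those ranges most pairs of clients may never influence each other, and the remaining bias is removed by randomizing the final messages.

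Section 2 describes the model. Section 3 bounds the errors of the pilot estimates, and Section 4 constructs the estimators and confidence regions. Section 5 contains the lower bound and the main theorem, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows the discussion.

## 2. Preliminaries

Client $k$ receives i.i.d. observations $\xi_1^k,\dots,\xi_T^k$, one per step, independently of the other clients. It has loss $f_k$ and risk $F_k(\theta)=\mathrm Ef_k(\theta;\xi_1^k)$. The target $\theta^*$ minimizes $F=\sum_kw_kF_k$ over $\Phi\subset\mathbb R^d$, where the positive weights $w_k$ sum to one. Write

$$
g_{kt}(\theta)=\nabla f_k(\theta;\xi_t^k),\qquad \zeta_{kt}=g_{kt}-\nabla F_k,\qquad H_k=\nabla^2F_k(\theta^*),
$$

$$
H=\sum_kw_kH_k,\qquad S=K\sum_kw_k^2\,\mathrm{Cov}\{g_{k1}(\theta^*)\},\qquad \bar\zeta=\frac1T\sum_{k,t}w_k\zeta_{kt}(\theta^*).
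$$

All limits are taken as $T\to\infty$. The number $K\ge1$, the network, $\tau$, the losses and the distributions may vary with $T$. The quantities $d,s,\Phi$ and the positive constants $\mu,L,r_0,\delta$ below are fixed, and $\lesssim$ hides factors depending only on them. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_{L^2}^2=\mathrm E\|X\|^2$, and $\mathbf e_i$ for the coordinate vectors.

### 2.1. The connection network

The clients are the nodes of a graph, and the connection matrix $\mathbf C$ is supported on its edges and self-loops. Let $\mathbf J=K^{-1}\mathbf 1\mathbf 1^\top$.

**ASSUMPTION 2.1.** $\mathbf C$ is symmetric, $\mathbf C\mathbf 1=\mathbf 1$ and $\|\mathbf C-\mathbf J\|\le\rho<1$. Without loss of generality, $\rho\ge1/2$.

Every $\tau$ steps there is a gossip round, in which a $d\times K$ matrix with one column per client is multiplied by $\mathbf C$. After step $T$, each client sends one message to a collector, which computes the estimate.

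### 2.2. Regularity conditions

**ASSUMPTION 2.2.** $\Phi$ is compact and convex and contains the ball of radius $r_0$ about $\theta^*$. For $\theta\in\Phi$, $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$.

**ASSUMPTION 2.3.** For all $k$ and $\theta,\theta'\in\Phi$, we have $Kw_k\le L$, $\mathrm E\zeta_{k1}(\theta)=0$,

$$
\|g_{k1}(\theta^*)\|_{L^2}\le L,\qquad \|g_{k1}(\theta)-g_{k1}(\theta')\|_{L^2}\le L\|\theta-\theta'\|.
$$

Moreover, $S\succeq\mu I$ and $\mathrm E\|\sqrt K\sum_kw_k\zeta_{k1}(\theta^*)\|^{2+\delta}\le L$, with $\delta\le2$.

**ASSUMPTION 2.4.** Each $F_k$ is twice differentiable, and $\|\nabla^2F_k(\theta)-H_k\|\le L\|\theta-\theta^*\|$ on $\Phi$.

**ASSUMPTION 2.5.** For some $s\ge2$, there are polynomial maps $p_k(\cdot\,;\xi)$ of degree at most $\lceil s\rceil-1$ such that $\|g_{k1}(\theta)-p_k(\theta;\xi_1^k)\|_{L^2}\le L\|\theta-\theta^*\|^s$ on $\Phi$.

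**REMARK.** When $\theta^*$ stays away from the boundary, the conditions of Theorem 6 in GC imply these assumptions with $s=2$. If their parameter space is $\mathbb R^d$, we restrict it to a large ball, since they assume that $\theta^*$ is bounded. Their Assumption 3.4 gives the inequality in Assumption 2.2. In their self-concordant case, integration along the segment from $\theta$ to $\theta^*$ yields $\mu=\mu_*e^{-B_GR_d}$ in their notation. Their Assumptions 3.1, 3.3, 4.1 and 4.2 give Assumption 2.3. Their Assumption 4.4, with Taylor's formula, gives Assumptions 2.4 and 2.5. Logistic regression with bounded covariates satisfies Assumption 2.5 for every $s$.

The assumptions imply $\nabla F(\theta^*)=0$ and $\mu I\preceq H\preceq LI$. We call $\hat\theta$ *efficient* if

$$
\hat\theta-\theta^*=-H^{-1}\bar\zeta+o_p(N^{-1/2}).\tag{2}
$$

Lyapunov's theorem, applied over $t$, then gives $\sqrt N S^{-1/2}H(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,I)$. This is the full-sample limit law in Theorems 3 and 6 of GC.

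## 3. Nonasymptotic analysis of the pilot estimates

Let $\Phi_0$ be the set of points whose $r_0$-ball lies in $\Phi$. It is closed and convex and contains $\theta^*$. Let $\Pi$ be the projection onto $\Phi_0$, applied to matrices column by column.

Fix times $T_1\le T_2\le T/2$, and let $\mathcal F_t$ be generated by all observations up to step $t$. Client $k$ uses an $\mathcal F_{T_1}$-measurable *anchor* $a_k\in\Phi_0$ and an $\mathcal F_{T_2}$-measurable *pilot* $x_k\in\Phi_0$. Their errors are

$$
\mathcal E_1=\frac1K\sum_k\mathrm E\|a_k-\theta^*\|^2,\qquad \mathcal E_2=\frac1K\sum_k\mathrm E\|x_k-\theta^*\|^2.
$$

The anchors need only satisfy

$$
T_1=o(T),\qquad \mathcal E_1\to0.\tag{3}
$$

### 3.1. MSE bounds

One may take the projected DFL iterates $\hat\theta_t^k$ of GC at $T_1=\lfloor\sqrt T\rfloor$ and $T_2=\lfloor T/2\rfloor$. For fixed $\rho$ and $\tau$ and $\alpha\in(1/2,1]$, their Theorems 1 and 2(ii) give

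$$
\frac1K\sum_k\mathrm E\|\hat\theta_t^k-\theta^*\|^2=O(t^{-\alpha}/K+t^{-2\alpha}).\tag{4}
$$

A more accurate pilot combines gradient tracking with recursive gradient differences, as in Sun, Lu and Hong (2020) and Xin, Khan and Kar (2022), and with Chebyshev mixing, as in Scaman et al. (2017). For constants $\gamma\in(0,1)$ and $C_1$, set

$$
\ell=\Big\lceil\frac{\log_2(2/\gamma)}{\sqrt{1-\rho}}\Big\rceil,\quad \mathbf W=\frac{P_\ell(\mathbf C/\rho)}{P_\ell(1/\rho)},\quad n=\lceil C_1\log(T\Lambda)\rceil,\quad b=\Big\lfloor\frac T{4n}\Big\rfloor,\quad \eta=\frac\mu{L^2}.
$$

Here $P_\ell$ is the Chebyshev polynomial of degree $\ell$. By its three-term recursion, multiplication by $\mathbf W$ takes $\ell$ gossip rounds.

All columns $x_0^k$ of $\mathbf X_0$ equal a fixed $\theta_0\in\Phi_0$. Column $k$ of $\mathbf Y_0$ is the average of $Kw_kg_{kt}(\theta_0)$ over $t\le b$. The recursion is

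$$
\mathbf X_{i+1}=\Pi\{(\mathbf X_i-\eta\mathbf Y_i)\mathbf W\},\qquad \mathbf Y_{i+1}=\mathbf Y_i\mathbf W+\mathbf U_{i+1}.\tag{5}
$$

Each of the two updates is allotted $b$ steps. Column $k$ of $\mathbf U_{i+1}$ is the average of $Kw_k\{g_{kt}(x_{i+1}^k)-g_{kt}(x_i^k)\}$ over the $b$ observations arriving during the second update. The scheme is feasible if $b\ge\ell\tau$, and then $\mathbf X_i$ is available at step $2bi$. The anchors are the columns of $\mathbf X_{\lceil\sqrt n\rceil}$, and the pilots are those of $\mathbf X_n$.

**LEMMA 1.** *Under Assumptions 2.1–2.3, there are constants $\gamma,C_1,c_1>0$ with the following property. For any $\Lambda\in[1,N]$ with $\log(T\Lambda)\le c_1R$, the scheme (5) is feasible, (3) holds, and*

$$
\mathcal E_2\lesssim(T\Lambda)^{-2}+(\log N)^2/N.
$$

### 3.2. One-pass estimation of the local gradients

Observations received before $T_2$ cannot be discarded without losing efficiency. We retain their contribution through a control variate of the type used by Johnson and Zhang (2013):

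$$
\hat g_k(\theta)=\frac1{T-T_1}\sum_{t>T_1}g_{kt}(a_k)+\frac1{T-T_2}\sum_{t>T_2}\{g_{kt}(\theta)-g_{kt}(a_k)\}.\tag{6}
$$

This can be accumulated in one pass at any points chosen by step $T_2$. Let $\hat S_k$ be the sample covariance of $\{g_{kt}(a_k)\}_{t>T_1}$, with divisor $T-T_1$. As in GC, put $\hat S=K\sum_kw_k^2\hat S_k$.

**LEMMA 2.** *Under Assumptions 2.2–2.3, for any $\mathcal F_{T_2}$-measurable $y_1,\dots,y_K\in\Phi$,*

$$
N\,\mathrm E\Big\|\sum_kw_k\{\hat g_k(y_k)-\nabla F_k(y_k)\}-\bar\zeta\Big\|^2\lesssim\frac{T_1}T+\mathcal E_1+\frac1K\sum_k\mathrm E\|y_k-\theta^*\|^2.
$$

*If (3) holds, then $\hat S-S=o_p(1)$.*

## 4. Efficient one-step estimators

### 4.1. The affine estimator

Let $h=r_0N^{-1/3}$, and let $\hat H_k$ have columns $\{\hat g_k(x_k+h\mathbf e_i)-\hat g_k(x_k)\}/h$. Following the aggregated estimating equations of Lin and Xi (2011), we linearize each client at its own pilot:

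$$
\hat H^{\rm af}=\sum_kw_k\hat H_k,\qquad \hat\theta^{\rm af}=(\hat H^{\rm af})^{-1}\sum_kw_k\{\hat H_kx_k-\hat g_k(x_k)\}.
$$

The final synchronization is an average of $d^2+d$ numbers. Here and below, an estimator is defined arbitrarily if a matrix to be inverted is singular.

**THEOREM 1.** *Under Assumptions 2.2–2.4 and (3), if $N\mathcal E_2^2\to0$, then $\hat\theta^{\rm af}$ is efficient and $\hat H^{\rm af}-H=o_p(1)$.*

The condition reflects a linearization bias of order $\mathcal E_2$. The next estimator replaces this bias by independent centered errors, which average out across clients.

### 4.2. The randomized estimator

Suppose that $d\le2s$, and put

$$
A_0=\frac{L\sqrt d+2}\mu,\quad A=4A_0+\sqrt d+1,\quad h_j=\frac{2^{-j}r_0}{A+\sqrt d},\quad m=\Big\lceil\frac{\log_2N}3\Big\rceil,\quad \nu=s+\frac d2.
$$

*Cells.* The cells of level $0$ are the cubes $z+[0,h_0]^d$, $z\in h_0\mathbb Z^d$, that lie in $\Phi$. Successive halving of their sides gives the cells of levels $1,\dots,m$. A cell $Q$ of level $j$ has lower corner $z_Q$ and ancestors $Q_0\supset\dots\supset Q_j=Q$.

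Let $I_Q$ be tensor-product polynomial interpolation on $Q$, with $\lceil s\rceil$ equispaced nodes per side, endpoints included. Set $\Delta_Q=I_Q$ at level $0$ and $\Delta_Q=I_Q-I_{Q_{j-1}}$ at level $j\ge1$. Since $z_Q$ is a node of $Q$, every function $g$ satisfies

$$
g(z_Q)=\sum_{i=0}^j(\Delta_{Q_i}g)(z_Q).\tag{7}
$$

*Messages.* Choose $r\in(0,1]$ and $\lambda>0$. At step $T_2$, client $k$ draws Bernoulli variables $\iota_{kQ}$, which are conditionally independent over $(k,Q)$ given all the data. The success probability is $\pi_{kQ}=1$ at level $0$, and at level $j\ge1$ it is

$$
\pi_{kQ}=\min\bigg\{1,\Big(\frac{\lambda h_j}{r+\{\operatorname{dist}(x_k,Q)-Ah_j\}_+}\Big)^\nu\bigg\}.\tag{8}
$$

For each cell with $\iota_{kQ}=1$, the client accumulates (6) at the required nodes. After step $T$ it sends the cell's label and the polynomial $\pi_{kQ}^{-1}\Delta_Q\hat g_k$. The collector can then evaluate

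$$
\hat G(Q)=\sum_kw_k\sum_{i=0}^j\frac{\iota_{kQ_i}}{\pi_{kQ_i}}(\Delta_{Q_i}\hat g_k)(z_Q).
$$

*Search and correction.* Let $\hat Q^0$ minimize $\|\hat G(Q)\|$ over level $0$. For $j=1,\dots,m$, let $\hat Q^j$ minimize it over the level-$j$ cells whose corners are within $(2A_0+\sqrt d)h_j$ of $z_{\hat Q^{j-1}}$. With $\hat Q=\hat Q^m$, define

$$
\hat H^{\rm ra}\mathbf e_i=\frac{\hat G(\hat Q+h_m\mathbf e_i)-\hat G(\hat Q)}{h_m},\qquad \hat\theta^{\rm ra}=z_{\hat Q}-(\hat H^{\rm ra})^{-1}\hat G(\hat Q).
$$

The output is arbitrary if one of the neighboring cells is missing.

**THEOREM 2.** *Let $d\le2s$, and let Assumptions 2.2–2.5 and (3) hold.*

*(i) The expected number of cells selected by each client is $\lesssim(1+\lambda^d\Lambda)\log(2/r)$.*

*(ii) The estimator $\hat\theta^{\rm ra}$ is efficient and $\hat H^{\rm ra}-H=o_p(1)$, provided that*

$$
T\Lambda\lambda^{-2s}\{r^4+\min(\mathcal E_2,K\mathcal E_2^2)\}\to0.\tag{9}
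$$

**REMARK.** Randomly sampled multiresolution differences of gradients were used by Salehkaleybar, Sharifnassab and Golestani (2021). The smoothness threshold $d/2$ also occurs in multilevel parametric integration (Heinrich and Sindambiwe (1999)). The inverse-probability weights are those of Horvitz and Thompson (1952), and the use of grids is a multiscale form of Le Cam's discretization (van der Vaart (1998), Section 5.7). Centering (8) at the local pilots makes the sampling variance negligible, while (7) keeps the messages conditionally unbiased however poor a pilot is.

### 4.3. Confidence regions

**COROLLARY 1.** *Under the conditions of Theorem 1 or Theorem 2(ii), let $(\hat\theta,\hat H)$ be the corresponding pair. If $\chi^2_{d,\beta}$ is the upper $\beta$-quantile of $\chi^2_d$, then*

$$
\mathrm P\{N(\hat\theta-\theta^*)^\top\hat H^\top\hat S^{-1}\hat H(\hat\theta-\theta^*)\le\chi^2_{d,\beta}\}\to1-\beta.
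$$

The range of GC can already be enlarged without changing their iteration.

**COROLLARY 2.** *Let Assumptions 2.2–2.4 hold, and use DFL anchors and pilots satisfying (4). Efficiency and Corollary 1 hold in each of the following cases:*

*(i) for $\hat\theta^{\rm af}$, if $K=o(T^{4\alpha-1})$;*

*(ii) for $\hat\theta^{\rm ra}$ with $\lambda=1$ and $r=1/T$, for every sequence $K$, if Assumption 2.5 holds with $2s>d$.*

## 5. The maximal number of clients

A lower bound needs some restriction on the procedure, since otherwise the clients could send their data to the collector. We restrict the number of evaluations of the losses and leave the messages unrestricted.

A *measurement* by client $k$ is the value of a real linear functional of one of its losses $f_k(\cdot\,;\xi_t^k)$. Function values and partial derivatives of any order at any point are examples.

In a *protocol with budget $B$*, the data are accessed only through measurements, and their expected total number is at most $KB$ under every model. Measurements may be chosen adaptively, may revisit observations and may use a shared random seed. Neighbors exchange arbitrary messages in each of the $\lfloor T/\tau\rfloor$ rounds. After the last measurement, all outcomes are given to the collector. The estimators of GC and those of Section 4 are protocols of this kind.

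**THEOREM 3.** *Let $d\ge2s$ and $B\ge T\ge3$. Put $\kappa=1$ if $d=2s$, and $\kappa=1-2s/d$ otherwise. Consider any network whose balls of radius $T/\tau$ contain at most $M$ clients. For every protocol with budget $B$, there is a model satisfying Assumptions 2.2–2.5 under which*

$$
\mathrm P\bigg\{\|\hat\theta-\theta^*\|^2\ge\frac{c\,\Lambda^\kappa}{KB(MT)^d}\bigg\}\ge\frac14.
$$

*The set $\Phi$, the constants in the assumptions and $c>0$ depend only on $d$ and $s$.*

The models in the proof have identically distributed clients and strongly convex risks. They also satisfy the conditions that Theorem 6 of GC places on the losses. We now state the main result.

**THEOREM 4.** *Let $R$ and $\Lambda$ be as in (1). There are constants $c_1,c_2>0$ such that the following hold.*

*(i) Suppose that Assumptions 2.1–2.5 hold and $\log(T\Lambda)\le c_1R$. With the scheme (5), use $\hat\theta^{\rm af}$ if $d>2s$. If $d\le2s$, use $\hat\theta^{\rm ra}$ with $\lambda=\Lambda^{-1/d}$ and $r=(T\Lambda)^{-1}$. Then the estimator is efficient and Corollary 1 holds. The expected length of a final message and the expected number of gradient evaluations per observation are $O(1)$ in the first case and $O(\log(T\Lambda))$ in the second.*

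*(ii) Suppose that $d\ge2s$, $R\ge\log T$ and $\log(T\Lambda)\ge c_2R$. Then there are networks satisfying Assumption 2.1 with the following property. For every sequence of protocols with budget $T^3$, there is a sequence of models as in Theorem 3 along which $\sqrt N\|\hat\theta-\theta^*\|$ is not bounded in probability.*

The estimators in (i) have budget $O(T^2)$, so the two parts concern the same class of procedures. Any other polynomial budget changes only $c_2$. The table in Section 1 follows by solving the two inequalities for $K$. On a ring, where $q=2$, the admissible range grows from $o(T^{1/13})$ to $cT/\log T$.

## 6. Discussion

The restriction $K=o(T)$ is not inherent in decentralized inference. With a fixed spectral gap, the true limit is infinite, doubly exponential or exponential in $T$, according to whether $d$ is below, at or above $2s$.

Our results concern new estimators and do not enlarge the range of the plain Polyak–Ruppert average. The tuning uses $T$, $K$, $\rho$ and bounds on the regularity constants. The constants of the randomized estimator grow at least exponentially in $d$, and its messages must be gathered at a collector, whereas the affine estimator needs only an average.

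The lower bound is a worst-case statement, and the dimension of an observation in its models grows with $K$. The exact constant in the threshold and the finite-sample performance of the estimators are not studied here.

## Supplementary Material

### S1. Proof of Lemma 1

We have $|P_\ell|\le1$ on $[-1,1]$ and

$$
P_\ell(1/\rho)\ge\tfrac12(1+\sqrt{1-\rho})^\ell\ge2^{\ell\sqrt{1-\rho}-1}\ge1/\gamma.
$$

Hence $\mathbf W$ is symmetric, $\mathbf W\mathbf 1=\mathbf 1$ and $\|\mathbf W-\mathbf J\|\le\gamma$. Write $|\mathbf X|^2=K^{-1}\mathrm E\|\mathbf X\|_F^2$, use bars for averages of columns, and set

$$
u_i=|\mathbf X_i(I-\mathbf J)|,\qquad e_i=|\mathbf X_i-\theta^*\mathbf 1^\top|,\qquad v_i=\eta|\mathbf Y_i(I-\mathbf J)|.
$$

Since $\mathbf W$ preserves averages, $\sigma_i=\bar y_i-\sum_kw_k\nabla F_k(x_i^k)$ is a martingale. Its initial value and each increment are weighted averages of $Kb$ conditionally independent centered vectors with bounded second moments. Thus $\mathrm E\|\sigma_i\|^2\lesssim(i+1)/(Kb)$.

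For $\theta\in\Phi$, expanding the square gives

$$
\|\theta-\eta\nabla F(\theta)-\theta^*\|\le q_0\|\theta-\theta^*\|,\qquad q_0=(1-\mu^2/L^2)^{1/2}<1.
$$

Assumption 2.3 gives

$$
\eta\Big\|\sum_kw_k\{\nabla F_k(x_i^k)-\nabla F_k(\bar x_i)\}\Big\|_{L^2}\le\mu u_i,\qquad \eta|\mathbf U_{i+1}|\le\mu(e_i+e_{i+1}).
$$

The projection increases neither the distances to $\theta^*$ nor the distances between columns. Therefore

$$
\begin{aligned}
u_{i+1}&\le\gamma(u_i+v_i),\\
e_{i+1}&\le q_0e_i+\mu u_i+\gamma(u_i+v_i)+\eta\|\sigma_i\|_{L^2},\\
v_{i+1}&\le\gamma v_i+\mu(e_i+e_{i+1}).
\end{aligned}
$$

Substituting the second line into the third gives a linear recursive inequality for $(u_i,e_i,v_i)$ with a nonnegative coefficient matrix. At $\gamma=0$ this matrix is triangular with diagonal $(0,q_0,0)$. Fix $\gamma>0$ so small that its spectral radius is below $q_1=(1+q_0)/2$. The initial vector is bounded, so

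$$
e_i^2\lesssim q_1^{2i}+(i+1)/(Kb).
$$

Take $C_1=1/\log(1/q_1)$. For small $c_1$, the hypothesis gives $T/(4n)\ge\ell\tau$. Hence $b\ge\ell\tau$ and $b\ge T/(8n)$. Since $n\lesssim\log N$, the bound on $\mathcal E_2=e_n^2$ follows.

Finally $n\to\infty$, so $T_1=2b\lceil\sqrt n\rceil\le T/\sqrt n=o(T)$ and $\mathcal E_1\lesssim q_1^{2\sqrt n}+n^2/N\to0$. ∎

### S2. Proof of Lemma 2

Let $\mathrm{av}_j$ denote the average over $T_j<t\le T$. Then

$$
\hat g_k(y_k)-\nabla F_k(y_k)=\mathrm{av}_1\zeta_{kt}(\theta^*)+\mathrm{av}_1\{\zeta_{kt}(a_k)-\zeta_{kt}(\theta^*)\}+\mathrm{av}_2\{\zeta_{kt}(y_k)-\zeta_{kt}(a_k)\}.
$$

Multiply by $w_k$ and sum over $k$. The mean squared difference between the first sum and $\bar\zeta$ is

$$
\Big(\frac1{T-T_1}-\frac1T\Big)\frac{\operatorname{tr}S}K\lesssim\frac{T_1}{TN}.
$$

The summands of the second sum are independent and centered given $\mathcal F_{T_1}$. Those of the third are independent and centered given $\mathcal F_{T_2}$. Assumption 2.3 bounds their variances and proves the first claim.

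Next let $\tilde\zeta_{kt}=\zeta_{kt}(a_k)-\mathrm{av}_1\zeta_{kt}(a_k)$, so that $\hat S=\sum_kKw_k^2\,\mathrm{av}_1\tilde\zeta_{kt}\tilde\zeta_{kt}^\top$. Define $S^\circ$ in the same way from $\zeta_{kt}(\theta^*)$. We have

$$
\mathrm E\|\tilde\zeta_{kt}-\zeta_{kt}(\theta^*)\|^2\lesssim\mathrm E\|a_k-\theta^*\|^2+T^{-1},
$$

so the Cauchy–Schwarz inequality gives $\mathrm E\|\hat S-S^\circ\|\to0$.

The lower Marcinkiewicz–Zygmund inequality, applied to each coordinate, and Assumption 2.3 give $\sum_k\mathrm E\|\sqrt Kw_k\zeta_{k1}(\theta^*)\|^{2+\delta}\lesssim1$. For independent centered real variables and $1\le p\le2$, von Bahr and Esseen (1965) proved $\mathrm E|\sum X_i|^p\le2\sum\mathrm E|X_i|^p$. Applying this to each entry with $p=1+\delta/2$ yields $\mathrm E\|S^\circ-S\|^p\lesssim T^{-\delta/2}$. ∎

### S3. Proof of Theorem 1

Let $d_k=\|x_k-\theta^*\|$ and $\bar H_k=\mathrm E(\hat H_k\mid\mathcal F_{T_2})$. Assumption 2.4 gives $\|\bar H_k-H_k\|\lesssim d_k+h$. Given $\mathcal F_{T_2}$, the matrices $\hat H_k-\bar H_k$ are independent and centered. Their conditional second moments are $\lesssim1/T$ by Assumption 2.3. Hence $\hat H^{\rm af}-H=o_p(1)$.

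Since $\sum_kw_k\nabla F_k(\theta^*)=0$,

$$
\begin{aligned}
-\hat H^{\rm af}(\hat\theta^{\rm af}-\theta^*)={}&\sum_kw_k\{\hat g_k(x_k)-\nabla F_k(x_k)\}+\sum_kw_k(\hat H_k-\bar H_k)(\theta^*-x_k)\\
&+\sum_kw_k\{\nabla F_k(x_k)+\bar H_k(\theta^*-x_k)-\nabla F_k(\theta^*)\}.
\end{aligned}
$$

The first sum is $\bar\zeta+o_p(N^{-1/2})$ by Lemma 2. The second has second moment $\lesssim\mathcal E_2/N$. The norm of the third is $\lesssim\sum_kw_k(d_k^2+h^2)=O_p(\mathcal E_2+N^{-2/3})$, which is $o_p(N^{-1/2})$. This proves (2). ∎

### S4. Proof of Theorem 2

*Part (i).* There are $O(1)$ cells of level $0$. For a cell of level $j\ge1$, write $\varrho_Q=\{\operatorname{dist}(x_k,Q)-Ah_j\}_+$. The number of level-$j$ cells with $\varrho_Q\le y$ is $\lesssim(1+y/h_j)^d$.

The cells with $\varrho_Q\le h_j$ therefore contribute to $\sum_Q\pi_{kQ}$ at most a constant times

$$
\sum_j\min\{1,(\lambda h_j/r)^\nu\}\lesssim\log(2+\lambda/r)\lesssim(1+\lambda^d)\log(2/r).
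$$

Group the other cells according to $r+\varrho_Q\in(y,2y]$, with $y\in\{r,2r,4r,\dots\}$. There are $O(\log(2/r))$ groups. Within a group $h_j<2y$, so level $j$ contributes at most a constant times

$$
(y/h_j)^d\min\{1,(\lambda h_j/y)^\nu\}=\lambda^d\min(v_j^d,v_j^{d-\nu}),\qquad v_j=\frac y{\lambda h_j}.
$$

The numbers $v_j$ double with $j$. The sum over $j$ is thus $\lesssim\lambda^d$ if $\nu>d$, and at most $\lambda^dm$ if $\nu=d$. Both bounds are $\lesssim\lambda^d\Lambda$.

*Part (ii), Step 1: the sampling variance.* Call a level-$j$ cell *central* if $\|z_Q-\theta^*\|\le Ah_j$. The central cells are nonrandom, and each level has $O(1)$ of them. Because $(A+\sqrt d)h_0=r_0$, every point of $h_j\mathbb Z^d$ within $Ah_j$ of $\theta^*$ is the corner of a central cell.

Fix a central cell $Q$ of level $j$, and let $U(Q)=\hat G(Q)-\sum_kw_k\hat g_k(z_Q)$. By (7) and conditional independence,

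$$
\mathrm E\{\|U(Q)\|^2\mid\mathcal F_T\}=\sum_kw_k^2\sum_{i=1}^j(\pi_{kQ_i}^{-1}-1)\|(\Delta_{Q_i}\hat g_k)(z_Q)\|^2.
$$

For $i\ge1$, the operator $\Delta_{Q_i}$ annihilates polynomials of degree at most $\lceil s\rceil-1$, including the anchor terms in (6). Thus

$$
\Delta_{Q_i}\hat g_k=\mathrm{av}_2\,\Delta_{Q_i}\{g_{kt}-p_k(\cdot\,;\xi_t^k)\}.
$$

Evaluating $\Delta_{Q_i}$ at $z_Q\in Q_i$ combines, with bounded coefficients, $O(1)$ values at nodes within $(A+2\sqrt d)h_i$ of $\theta^*$. Assumption 2.5 gives

$$
\mathrm E\{\|(\Delta_{Q_i}\hat g_k)(z_Q)\|^2\mid\mathcal F_{T_2}\}\lesssim h_i^{2s}.
$$

Put $D_k=r+\|x_k-\theta^*\|$. Since $\operatorname{dist}(x_k,Q_i)\le\|x_k-\theta^*\|+Ah_i$, (8) implies

$$
\pi_{kQ_i}^{-1}-1\le\{D_k/(\lambda h_i)\}^\nu\,\mathbb 1\{h_i<D_k/\lambda\}.
$$

The resulting sum over $i$ is geometric if $2s>\nu$, and has at most $m$ equal terms if $2s=\nu$. Consequently

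$$
\mathrm E\{\|U(Q)\|^2\mid\mathcal F_{T_2}\}\lesssim V:=\Lambda\lambda^{-2s}K^{-2}\sum_kD_k^{2s}.\tag{10}
$$

Let $\hat{\mathcal E}=K^{-1}\sum_k\|x_k-\theta^*\|^2$, which is $O_p(\mathcal E_2)$. As $\Phi$ is bounded and $s\ge2$,

$$
K^{-1}\sum_kD_k^{2s}\lesssim r^4+K^{-1}\sum_k\|x_k-\theta^*\|^4\lesssim r^4+\min(\hat{\mathcal E},K\hat{\mathcal E}^2).
$$

Condition (9) now gives $NV=o_p(1)$.

*Step 2: the search.* Let $\mathcal A$ be the event that $\|\hat G(Q)-\nabla F(z_Q)\|$ is at most the side length of $Q$ for all level-$0$ cells and all central cells. By Lemma 2,

$$
\mathrm E\Big\|\sum_kw_k\hat g_k(z)-\nabla F(z)\Big\|^2\lesssim1/N
$$

for each fixed $z\in\Phi$. Also $U(Q)=0$ at level $0$. Chebyshev's inequality and (10) give

$$
\mathrm P(\mathcal A^c)\lesssim\mathrm P(NV>1)+\sum_{j=0}^m\frac1{Nh_j^2}=o(1)+O(N^{-1/3}).
$$

We claim that $\|z_{\hat Q^j}-\theta^*\|\le A_0h_j$ for every $j$ on $\mathcal A$. At level $0$, the candidates include a corner within $\sqrt d\,h_0$ of $\theta^*$. If the claim holds at level $j-1$, then all candidates at level $j$ are central, and they include a corner within $\sqrt d\,h_j$ of $\theta^*$. In either case, comparison with that corner gives

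$$
\mu\|z_{\hat Q^j}-\theta^*\|\le\|\nabla F(z_{\hat Q^j})\|\le\|\hat G(\hat Q^j)\|+h_j\le(L\sqrt d+2)h_j.
$$

This proves the claim. In particular, $\hat Q$ and its $d$ translates $\hat Q+h_m\mathbf e_i$ are central cells on $\mathcal A$.

*Step 3: the correction.* We have $h_m\asymp N^{-1/3}$. By (10), Lemma 2 and Assumption 2.4,

$$
\hat G(Q)=\bar\zeta+H(z_Q-\theta^*)+o_p(N^{-1/2})
$$

simultaneously for the $O(1)$ central cells of level $m$. Taking differences gives $\hat H^{\rm ra}-H=o_p(N^{-1/6})$. Hence

$$
\hat\theta^{\rm ra}-\theta^*=(\hat H^{\rm ra})^{-1}\{(\hat H^{\rm ra}-H)(z_{\hat Q}-\theta^*)-\bar\zeta+o_p(N^{-1/2})\}.
$$

Since $z_{\hat Q}-\theta^*=O_p(N^{-1/3})$, this proves (2). ∎

### S5. Proofs of the corollaries

Corollary 1 follows from (2), the consistency of $\hat H$ and $\hat S$, and Slutsky's lemma.

For Corollary 2, the bound (4) implies (3) and

$$
N\mathcal E_2^2=O(T^{1-2\alpha}+KT^{1-4\alpha}).
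$$

Theorem 1 then gives (i). For (ii), we have $\mathcal E_2=O(T^{-2\alpha})$ if $K\ge T^\alpha$, and $K\mathcal E_2^2=O(T^{-2\alpha})$ otherwise. The left side of (9) is therefore $O(T^{1-2\alpha})$ for every $K$. ∎

### S6. Proof of Theorem 3

The use of a Bessel-type identity to bound the information in adaptive Gaussian measurements follows Arias-Castro, Candès and Davenport (2013). Here it is combined with a bound on how well a client can locate the target through gossip.

*Step 1: the models.* Put

$$
\varepsilon^{-2}=KB(2\pi eMT)^d,\qquad n_0=\lfloor(2\varepsilon)^{-2/d}\rfloor,\qquad \Omega=\{1,\dots,n_0\}^d,
$$

$$
\Gamma^2=\sum_{\omega\in\Omega}\|\omega\|^{-2s},\qquad c_\omega=\|\omega\|^{-2s-1}/\Gamma.
$$

Since $n_0\ge N^{1/d}$, grouping the frequencies by their largest coordinate gives $\Gamma^2\ge d^{-s}\sum_{i\le n_0}i^{d-1-2s}\gtrsim\Lambda^\kappa$. Moreover,

$$
\sum_\omega c_\omega^2\|\omega\|^{2s+2}=1,\qquad \sum_\omega c_\omega\|\omega\|=\Gamma,\qquad \varepsilon\sum_\omega c_\omega\|\omega\|^{s+1}\le\varepsilon n_0^{d/2}\le\frac12.\tag{11}
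$$

Every client has weight $1/K$, observations $\xi=(X,Z)$ and loss

$$
f(\theta;\xi)=\tfrac12\|\theta\|^2-X^\top\theta+\sum_{\omega\in\Omega}c_\omega\{Z_{\omega1}\cos(\omega^\top\theta)+Z_{\omega2}\sin(\omega^\top\theta)\}.
$$

For $u\in[-\pi,\pi]^d$ and $a\in\{0,\varepsilon\}$, define the model $\mathrm P_{u,a}$ as follows. The coordinates of $X$ are independent, with $\mathrm P(X_i=\pm2\pi)=1/2\pm u_i/(4\pi)$. Independently, $Z\sim\mathcal N(a\,v(u),I)$, where $v_\omega(u)=(-\sin\omega^\top u,\cos\omega^\top u)$. Up to a constant, the risk is

$$
F(\theta)=\tfrac12\|\theta-u\|^2+a\sum_\omega c_\omega\sin\{\omega^\top(\theta-u)\}.
$$

By (11), $\frac12I\preceq\nabla^2F\preceq\frac32I$ on $\mathbb R^d$ and $\|\theta^*-u\|\le1$. Thus Assumption 2.2 holds when $\Phi$ is the ball of radius $\pi\sqrt d+2$ about the origin.

The gradient noise is the sum of a bounded vector and an independent Gaussian vector of bounded variance. Its covariance is at least $\mathrm{Cov}(X)\succeq3\pi^2I$. This gives the moment conditions of Assumption 2.3.

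For deterministic vectors with $\|\psi_\omega\|\le y\|\omega\|^{s+1}$, (11) gives

$$
\Big\|\sum_\omega c_\omega Z_{\omega j}\psi_\omega\Big\|_{L^2}\le\tfrac32y,\qquad j=1,2.
$$

Applied to increments of the gradient and of the Hessian, this gives the Lipschitz conditions in Assumptions 2.3 and 2.4. The Taylor remainder of degree $\lceil s\rceil-1$ of a sine or cosine over an increment $x$ is at most $2|x|^s$. The same bound therefore gives Assumption 2.5.

Under $\mathrm P_{u,0}$ the target is $u$. Under $\mathrm P_{u,\varepsilon}$, because all frequencies have positive coordinates,

$$
\|\theta^*-u\|\ge\tfrac23\|\nabla F(u)\|=\tfrac23\varepsilon\Big\|\sum_\omega c_\omega\omega\Big\|\ge\frac{2\varepsilon\Gamma}{3\sqrt d}.\tag{12}
$$

*Step 2: the information in the measurements.* Reveal the seed and all the $X$'s to the collector. Each measurement is then equivalent to an inner product $\langle\phi,Z_t^k\rangle$.

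List the measurements in an order compatible with the protocol. Replace each $\phi$ by its normalized component orthogonal to the earlier vectors used on the same observation, and drop it if this component vanishes. No information is lost, and at most $2Nn_0^d$ measurements remain. Let $\mathcal L_k$ be the resulting list of unit vectors of client $k$.

Given the past, each remaining outcome has law $\mathcal N(a\langle\phi,v(u)\rangle,1)$. By the chain rule, the Kullback–Leibler divergence between the laws of the collector's information under $\mathrm P_{u,0}$ and $\mathrm P_{u,\varepsilon}$ is

$$
D(u)=\frac{\varepsilon^2}2\,\mathrm E_{u,0}\sum_k\sum_{\phi\in\mathcal L_k}\langle\phi,v(u)\rangle^2.
$$

*Step 3: averaging over the location.* Draw $u$ uniformly from $[-\pi,\pi]^d$ and the data from $\mathrm P_{u,0}$. Let $\mathcal G_k$ be generated by the seed, all the $Z$'s, and the $X$'s of the clients within distance $T/\tau$ of $k$. The list $\mathcal L_k$ is $\mathcal G_k$-measurable.

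The seed and the $Z$'s are independent of $u$ and the $X$'s. The posterior of $u$ given $\mathcal G_k$ therefore depends on at most $MT$ of the $X$'s. It factorizes over coordinates, and the logarithm of each factor is $MT$-Lipschitz. Each factor is thus at least $1/e$ of its maximum on an interval of length $1/(MT)$. It follows that the posterior density is at most $(eMT)^d$.

Trigonometric orthogonality gives $\int_{[-\pi,\pi]^d}\langle\phi,v(u)\rangle^2\,du=(2\pi)^d/2$ for every unit vector $\phi$. Conditioning on $\mathcal G_k$, we obtain

$$
\mathrm ED(u)\le\frac{\varepsilon^2}4(2\pi eMT)^d\sum_k\mathrm E|\mathcal L_k|\le\frac14.
$$

Fix $u$ with $D(u)\le1/4$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. An estimate cannot be at distance less than $\varepsilon\Gamma/(3\sqrt d)$ from both targets, by (12). Under one of the two models, its error is therefore at least $\varepsilon\Gamma/(3\sqrt d)$ with probability at least $1/4$. ∎

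### S7. Proof of Theorem 4

*Part (i).* If $d>2s$, Lemma 1 gives $N\mathcal E_2^2\lesssim(\log N)^4/N\to0$, and Theorem 1 applies.

If $d\le2s$, then $\Lambda\lambda^{-2s}=\Lambda^2$. Considering which term in Lemma 1 is larger gives

$$
\min(\mathcal E_2,K\mathcal E_2^2)\lesssim(T\Lambda)^{-2}+K(\log N)^4/N^2.
$$

The left side of (9) is therefore $\lesssim T^{-1}+(\log N)^6/N$, which tends to zero. Theorem 2(ii) gives efficiency. Since $\lambda^d\Lambda=1$, Theorem 2(i) gives the stated costs.

*Part (ii).* Let $l=\lceil(1-\rho)^{-1/2}\rceil$. As $R\ge1$, we have $l\le T$. Also $KT^2\ge T\Lambda\ge T^{c_2}$, so $K_0=\lfloor K/(2l)\rfloor\to\infty$ if $c_2\ge4$.

For all large $K_0$, there is a 4-regular graph on $K_0$ vertices whose second adjacency eigenvalue is at most $7/2$ (Friedman (2008)). Replace each edge by a path of length between $l$ and $2l$. Every number of vertices from $K_0(2l-1)$ to $K_0(4l-1)$ can be obtained, so we may arrange for exactly $K$ vertices.

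Let $\mathbf L$ be the Laplacian of the new graph. For $x\in\mathbb R^K$, let $\bar x$ be its mean over the original vertices. Let $\mathcal D_e$ be the sum of its squared increments along path $e$, so that $\sum_e\mathcal D_e=x^\top\mathbf Lx$. The original graph has Laplacian gap at least $1/2$, so the Cauchy–Schwarz inequality gives

$$
\sum_{v\ \mathrm{original}}(x_v-\bar x)^2\le4l\,x^\top\mathbf Lx.
$$

A vertex $i$ on a path $e$ with endpoint $v$ satisfies $(x_i-\bar x)^2\le2(x_v-\bar x)^2+4l\mathcal D_e$. Each path has at most $3l$ vertices, and each original vertex lies on four paths. Summing gives

$$
\sum_i(x_i-\bar x)^2\le108\,l^2\,x^\top\mathbf Lx.
$$

The eigenvalues of $\mathbf L$ on the complement of $\mathbf 1$ thus lie in $[(108l^2)^{-1},8]$. For a sufficiently large absolute integer constant $m_0$, the nonnegative matrix $\mathbf C=(I-\mathbf L/8)^{m_0}$ satisfies

$$
\|\mathbf C-\mathbf J\|\le e^{-2(1-\rho)}\le\rho.
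$$

Take its support as the network. A ball of radius $T/\tau$ in this network lies within a ball of radius $m_0T/\tau$ in the subdivided graph. That ball meets at most $3^{m_0T/(\tau l)+2}$ paths. Hence $M\le3l\cdot3^{m_0R+2}$, and $\log M\lesssim R$ because $l\le T\le e^R$.

Apply Theorem 3 with $B=T^3$. With probability at least $1/4$,

$$
N\|\hat\theta-\theta^*\|^2\gtrsim\frac{\Lambda^\kappa}{T^2(MT)^d}\ge\exp\{\kappa(c_2-1)R-C_2R\},
$$

where $C_2$ depends only on $d$. The right side diverges once $c_2>1+C_2/\kappa$. ∎
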